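# How Much Does Greedy Earn in Blocking Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blocking bandits an arm cannot be replayed until its delay has elapsed. The basic benchmark is Oracle Greedy, which always plays the best available arm and earns between a $1-1/e$ fraction and all of the optimal long-run reward. We ask where in this range a given instance falls. We prove that it is PSPACE-hard to tell the two ends of the range apart, even with delays written in unary. Hence recognizing the instances on which greedy is optimal is PSPACE-complete. Also, unless P = PSPACE, $1-1/e$ is exactly the best constant factor within which *greedy's own reward* can be estimated in polynomial time. The instability behind this result also affects learning. Contrary to a published logarithmic bound, UCB Greedy has linear regret against Oracle Greedy on an instance with four arms. For distinct means, the worst-case ratio of their long-run rewards is exactly $1-1/e$.

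## 1 Introduction

Basu, Sen, Sanghavi and Shakkottai [1] introduced *blocking bandits*. There are $K$ arms, and arm $i$ has mean reward $\mu_i$ and delay $D_i$. Two plays of arm $i$ must be at least $D_i$ slots apart. Since optimal scheduling is hard, their theory is built around *Oracle Greedy*, which plays the available arm of highest mean. They prove that it is asymptotically $(1-1/e)$-optimal, call an instance *easy* if it is optimal there, and analyze a learner, *UCB Greedy*, by comparison with it.

Each step of Oracle Greedy is trivial to compute. We ask about its long-run behavior. Can one tell how much it will earn? Will a learner that eventually adopts the same rule earn the same amount? In both cases we show that the factor $1-1/e$ is the best possible guarantee.

**Illustrative Example:** Take four arms with decreasing positive rewards and delays $10,5,9,2$. Writing a dash for an idle slot, Oracle Greedy repeats the word

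`1 2 3 4 - 4 2 4 - 4`.

Suppose that once, in the twelfth slot, arm 3 is played instead of arm 2, and that every later decision is greedy. From the eleventh slot on, the schedule then repeats

`1 3 2 4 - 4 - 2 4 -`.

One mistake costs a play of arm 4 in every period, forever. We will see that UCB Greedy makes exactly this mistake.

### 1.1 Main Contributions

1. **Sensitivity:** We construct instances on which Oracle Greedy almost never idles, but idles about a $1/e$ fraction of the time after losing a single slot (Theorem 3.2).

2. **Computational Hardness:** For every $\epsilon>0$, it is PSPACE-hard to distinguish instances where Oracle Greedy is optimal from those where it earns at most $1-1/e+\epsilon$ of the optimum (Theorem 3.3). The delays are in unary and all arms start available. A closed formula matches the threshold.

3. **Linear Regret for UCB Greedy:** The logarithmic regret bound against Oracle Greedy stated in [1, abstract and Theorem C.1] is false (Proposition 4.1).

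4. **The Exact Loss from Learning:** Over instances with distinct means, the worst ratio between the long-run rewards of UCB Greedy and Oracle Greedy is exactly $1-1/e$. The weaker conclusion of [1], that the $(1-1/e)$-regret against the optimum is $O(\log T)$, remains true on these instances (Theorem 4.2).

### 1.2 Connections to Existing Work

1. **Blocking Bandits:** The authors of [1] give an instance where greedy earns about $3/4$ of the optimum. They also notice in experiments that UCB Greedy can latch onto a *better* cycle than Oracle Greedy. That observation is our starting point. Their logarithmic bound against greedy is still quoted, for example in [2]. The matroid algorithm of [3] fixes availability independently of its decisions, so our examples do not affect it.

2. **Periodic Scheduling:** Sgall, Shachnai and Tamir [4] studied the offline problem earlier, proving NP-hardness and analyzing greedy algorithms. We claim no priority for the bare tightness of $1-1/e$; what we need is that both extremes occur on one instance. Pinwheel scheduling was recently shown to be NP-hard [5] and then PSPACE-complete with binary deadlines [6]. The latter is the closest work in technique. Like us, it stores bits in the positions of recurring jobs within a periodic calendar of open slots. It concerns the existence of a schedule, and it leaves unary deadlines open. Our result concerns one deterministic rule, under which information flows only from better arms to worse ones. It has unary delays and an optimal gap.

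3. **Predicting Algorithms:** Predicting the simplex method is PSPACE-complete [7], and evaluating list policies in stochastic scheduling is hard [8]. We use simultaneous congruences in the manner familiar from real-time scheduling [9]. Computing with implication and reset is known from memristive logic [10].

## 2 Problem Definition

Slots are numbered $0,1,2,\dots$. Rewards lie in $[0,1]$ and are i.i.d. for each arm, with means $\mu_1\ge\dots\ge\mu_K$. We put $\mu_{K+1}=0$.

**Blocking:** Every arm is *due* at slot 0. After a play at slot $t$, arm $i$ is next due at $t+D_i$. It is *available* from its due slot until it is played, and it *waits* in a slot if it is available but not played. A feasible schedule plays at most one arm per slot, and only available arms.

**Oracle Greedy:** This policy plays the available arm of smallest index, so ties in reward are broken by index. It idles if no arm is available. Three facts follow directly from the definitions.

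- **(F1)** Later arms do not affect earlier ones. Once due, arm $i$ takes the first slot not used by arms $1,\dots,i-1$.
- **(F2)** A feasible schedule is the Oracle Greedy schedule if every slot in which an arm waits is used by an arm of smaller index.
- **(F3)** After $D_i$ consecutive slots without a play of arm $i$, that arm is available.

**Long-Run Reward:** The vector of remaining blocking times takes at most $\prod_i D_i$ values. Oracle Greedy is therefore eventually periodic, and we write $g$ for its long-run reward per slot. Let $\mathrm{OPT}(T)$ be the optimal expected reward in $T$ slots, and let $\mathrm{opt}=\lim_T \mathrm{OPT}(T)/T$. This is the largest mean reward of a cycle in the state graph. An instance is *easy* if $g=\mathrm{opt}$.

## 3 Predicting Greedy with Known Rewards

### 3.1 A $(1-1/e)$-Estimate

The following is the approximation bound of [1], extended to schedules that make mistakes. Put
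$$\lambda=\sum_{k=1}^K(\mu_k-\mu_{k+1})\Big(1-\prod_{i\le k}\big(1-\tfrac1{D_i}\big)\Big).$$

**Proposition 3.1.** *Consider a feasible schedule of length $T$. Let $M_i$ count the slots in which arm $i$ waits and no arm of smaller index is played. The mean rewards of the plays sum to at least $\lambda T-\sum_i\mu_iM_i/D_i$. Moreover, $\lambda T\ge(1-1/e)\mathrm{OPT}(T)-K$.*

*Proof.* Let $U_k$ count the slots not used by arms $1,\dots,k$, so $U_0=T$. A slot counted by $U_{k-1}$ either lies in $[t,t+D_k)$ for some play $t$ of arm $k$, or is counted by $M_k$. So arm $k$ is played at least $(U_{k-1}-M_k)/D_k$ times. By induction,
$$U_k\le T\prod_{i\le k}(1-1/D_i)+\sum_{i\le k}M_i/D_i.$$
The total mean reward is $\sum_k(\mu_k-\mu_{k+1})(T-U_k)$, which gives the first claim.

Let $\rho_k=\sum_{i\le k}1/D_i$. Any schedule plays the first $k$ arms at most $T\min(1,\rho_k)+K$ times. The second claim follows from
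$$1-\prod_{i\le k}(1-1/D_i)\ge1-e^{-\rho_k}\ge(1-1/e)\min(1,\rho_k).\qquad\blacksquare$$

In particular $(1-1/e)\,g\le\lambda\le g$, and $\lambda$ is computable in polynomial time.

### 3.2 Sensitivity to a Single Slot

A slot is *withheld* if no arm may be played in it.

**Theorem 3.2.** *For every $\delta>0$ there are an ordered list $\mathcal S$ of delays with $\sum_i1/D_i<1$, and integers $m\ge1/\delta$ and $T_0$, such that Oracle Greedy on $\mathcal S$ behaves as follows.*

*(a) If undisturbed, it idles only in slots congruent to $-1$ modulo $m$. So at most $\delta T$ of the first $T$ slots are idle.*

*(b) If the second slot is withheld, it makes at most $(1-1/e+\delta)T$ plays in the first $T$ slots, for every $T\ge T_0$.*

We call $\mathcal S$ the *switch* and write $H$ for its largest delay.

**Proof Sketch:** The full proof is in Appendix A. In the undisturbed schedule, groups of arms occupy separate residues modulo $m$. The first group is held in place by two adjacent arms of top priority. Withholding a slot separates these two, and the first group drifts together into one long run. That run releases the second group all at once, so it forms a run too, and so on. Each group then takes only about a $1/m$ fraction of the slots that remain.

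### 3.3 Hardness of Prediction

**Theorem 3.3.** *Fix $0<\epsilon<1/e$. Consider instances with all rewards equal to 1, delays in unary, and $\mathrm{opt}=1$. It is PSPACE-hard to distinguish the following cases.*

*(i) Oracle Greedy never idles, and so is optimal for every horizon.*

*(ii) $g\le1-1/e+\epsilon$.*

**Proof Sketch:** The full proof is in Appendix B. Certain arms act as one-bit registers, by playing early or late within a block of slots. Competition for slots performs logical operations on them. An arm can influence only later arms, but this is enough to evaluate a quantified Boolean formula over exponentially many slots. The answer decides whether a copy of the switch, restarted in every block, loses its second slot.

**Corollary 3.4.** *With unary or binary delays, it is PSPACE-complete to decide whether an instance is easy, and to decide whether Oracle Greedy ever plays a given arm. For every fixed $c\in(1-1/e,1]$, it is PSPACE-hard to compute a number in $[cg,g]$, even for unary delays and distinct rewards.*

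*Proof.* Case (i) is easy and case (ii) is not. An extra last arm of delay 1 is played only in case (ii). Setting $\mu_i=1-\epsilon i/K$ preserves the schedule and gives $g\ge1-\epsilon$ in case (i). A number in $[cg,g]$ then separates the cases if $c(1-\epsilon)>1-1/e+\epsilon$, which holds for small $\epsilon$.

For membership, states and step counters have polynomially many bits. We can simulate $\prod_iD_i$ steps to reach the greedy cycle and then traverse it. This gives $g$ and the set of arms ever played. To certify $\mathrm{opt}>g$, guess a cycle of larger mean one step at a time, and apply Savitch's theorem. ∎

## 4 Tracking Greedy with Unknown Rewards

### 4.1 Linear Regret of UCB Greedy

UCB Greedy [1] first plays arms $1,\dots,K$ in order. In each later slot $t$ it plays an available arm maximizing
$$\hat\mu_i+\sqrt{8\ln(t+1)/n_i},$$
where $n_i$ is the number of earlier plays of arm $i$ and $\hat\mu_i$ is their mean reward.

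Call the rewards *separated* if their supports lie in disjoint closed intervals that decrease with the index. Distinct constant rewards are an example. The empirical means are then always correctly ordered, and two rules hold.

- **(U1)** If $i<j$ and $n_i\le n_j$, then arm $i$ is preferred to arm $j$.
- **(U2)** In a slot $t\ge11$, an arm played once is preferred to every arm played at least twice. Indeed, $\sqrt{8\ln12}\,(1-2^{-1/2})>1$.

**Proposition 4.1.** *For delays $(10,5,9,2)$ and any separated rewards, the regret of UCB Greedy against Oracle Greedy is $\mu_4T/10+O(1)$.*

*Proof.* By (F2), Oracle Greedy repeats the first word of the illustrative example. UCB Greedy agrees with it in slots 0 to 3. It also agrees in slots 4 to 10, where at most one arm is available. In slot 11, arms $2,3,4$ are available with counts $2,1,4$, so (U2) selects arm 3.

From slot 10 on, it repeats the second word. The only contests after slot 11 in that schedule are arm 1 against arm 3 with equal counts, and other arms against arm 4, which has the largest count. Rule (U1) settles each of them as the word prescribes. The second word has one play of arm 4 fewer than the first, and the same number of plays of every other arm. ∎

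**Remark (Where the Earlier Argument Fails).** Inequality (1) of [1] charges regret only to slots in which a worse arm is played while a better one is available. Here there is one such slot, and yet the regret is linear. The inequality omits the lasting effect of a mistake on the relative timing of the arms.

### 4.2 The Exact Worst Case

**Theorem 4.2.** *On every instance with distinct means, the expected reward of UCB Greedy is at least $(1-1/e)\mathrm{OPT}(T)-O(\log T)$, where the constant depends on the instance.*

*Conversely, for every $\epsilon>0$ there is an instance with separated rewards and $g\ge1-\epsilon$ on which the long-run reward of UCB Greedy is at most $1-1/e+\epsilon$. On this instance UCB Greedy plays the best available arm in all but finitely many of its plays.*

Thus the infimum of the long-run ratio between UCB Greedy and Oracle Greedy, over instances with distinct means, equals $1-1/e$.

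**Proof Sketch:** The full proof is in Appendix C. The first part combines Proposition 3.1 with the usual count of UCB mistakes. For the second, we arrange that the exchange in Proposition 4.1 moves an arm permanently onto the second slot of the switch.

**Remark (The Benchmark Is Still Attainable).** Suppose the delays and the horizon are known and the means are distinct. Sample all arms in rounds of length $\max(K,\max_iD_i)$ until the intervals $\hat\mu_i\pm\sqrt{2\ln T/n_i}$ are disjoint. Idle until every arm is available. Then copy, slot by slot, the schedule that Oracle Greedy would have produced *from slot 0* with the learned order. By Hoeffding's inequality, with probability at least $1-2KT^{-3}$ sampling lasts $O(\log T)$ rounds and any order it outputs is correct. So this learner has $O(\log T)$ regret against Oracle Greedy.

## 5 Conclusion

The constant $1-1/e$ measures how much greedy can lose to one withheld slot, how well its reward can be predicted efficiently, and how closely UCB Greedy is guaranteed to track it. Two questions remain. Our hardness result for exact optimality uses tied rewards, and we do not know whether it holds for distinct ones. Our regret lower bounds use separated rewards, and we have not determined the worst case for Bernoulli rewards.

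## References

[1] S. Basu, R. Sen, S. Sanghavi, S. Shakkottai. Blocking bandits. NeurIPS 2019. arXiv:1907.11975.

[2] P. Li, C. Zhao, Y. Kuroki, V. Y. F. Tan. Stochastic bandit convex optimization with blocking constraints. arXiv:2612.38178.

[3] O. Papadigenopoulos, C. Caramanis. Recurrent submodular welfare and matroid blocking bandits. arXiv:2102.00321.

[4] J. Sgall, H. Shachnai, T. Tamir. Periodic scheduling with obligatory vacations. Theoretical Computer Science, 2009.

[5] R. Kleinberg, A. Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974.

[6] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, T. Tolias. Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869.

[7] J. Fearnley, R. Savani. The complexity of the simplex method. STOC 2015.

[8] B. Moseley, K. Pruhs, M. Uetz, R. Zhou. Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425.

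[9] S. Baruah, R. Howell, L. Rosier. On preemptive scheduling of periodic, real-time tasks on one processor. MFCS 1990.

[10] J. Borghetti et al. 'Memristive' switches enable 'stateful' logic operations via material implication. Nature, 2010.

[11] L. Stockmeyer, A. Meyer. Word problems requiring exponential time. STOC 1973.

[12] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. Machine Learning, 2002.

## A Proof of Sensitivity, Theorem 3.2

**Construction:** Choose $q\ge3$ with $m:=q+2\ge2/\delta$. Put
$$N_j=mq^{q-j}\quad(1\le j\le q),\qquad Z_j=N_1+\dots+N_j\quad(0\le j\le q-1).$$
Let $H\ge2N_1>Z_{q-1}$ be a multiple of $N_1$, to be fixed at the end. Each arm is given a *start slot*, and the arms are indexed in order of start slot. Start slots only define the order, and all arms are due at slot 0.

- Two *markers* have delay $m$ and start slots 0 and 1.
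- For $1\le j\le q-1$, *group $j$* has one arm starting at each slot of $[Z_{j-1},Z_j)$ congruent to $j+1$ modulo $m$. So it has $N_j/m$ arms. For $j\ge2$ their delay is $N_j$. In group 1 the first arm has delay $N_1$, and the others have delay $N_1-2$.
- For $1\le j\le q-1$, a *filler* of delay $H$ starts at each slot of $[Z_{j-1},Z_j)$ whose residue modulo $m$ lies in $\{j+2,\dots,m-1\}$.

The number $F$ of fillers does not depend on $H$. We have
$$\sum_i\frac1{D_i}\le1-\frac1m+\frac{2}{m(N_1-2)}+\frac FH,$$
which is less than 1 when $H>2mF$.

**Part (a):** Consider the following schedule of period $H$. Within $[0,H)$, an arm with start slot $r$ is played at $r,r+d,r+2d,\dots$. Here $d=m$ for markers, $d=N_j$ for group $j$, and $d=H$ for fillers.

Group $j$ uses exactly the slots of residue $j+1$ in $[Z_{j-1},H)$, and the fillers of that residue come earlier. So there are no collisions, every slot of $[0,Z_{q-1})$ is used, and only residue $m-1$ can be idle. The gaps between plays of an arm are multiples of its $d$, so the schedule is feasible.

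An arm with start slot $r$ can wait in two kinds of slot. The first kind is a slot $t$ with $t\bmod H<r$, which is used by an arm with an earlier start. The second, for group 1, is one of the two slots just before a play, which are used by markers. By (F2), this is the Oracle Greedy schedule.

**Part (b):** Withhold slot 1. By (F1), the markers now use the residues 0 and 2 modulo $m$ forever. The first arm of group 1 uses residue 3 modulo $N_1$ forever. As $m\ge5$, no two marker slots are adjacent.

Call $[3+rm,\,3+(r+1)m)$ *row $r$*. Each row has $q$ non-marker slots. The *digits* of row $r$ are the $q-1$ base-$q$ digits of $r\bmod q^{q-1}$, most significant first.

**Claim A.1.** *There is a $\tau$, independent of $H$, with the following property. In any interval without filler plays, after its first $\tau$ slots, group $j$ uses exactly the non-marker slots of the rows whose first zero digit is the $j$-th.*

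*Proof.* In such an interval the other arms follow the greedy rule among themselves, from some state. We treat them in order, using (F1).

*Group 1.* Work modulo $N_1$. Suppose its first $k$ arms, where $1\le k<N_1/m$, have settled on the first $k$ non-marker residues from 3 onward. Together with markers they form a maximal run $[2,y)$ of used residues, of length at least two. This run contains every pair of adjacent used residues.

The next arm has delay $N_1-2$. After a play at an unused residue $x$, it plays at the first unused residue among $x-2,x-1,x$. It therefore stays at $x$ if $x=y$, and otherwise moves back by one or two. It cannot jump over $y$, because $y-1$ is used. So it reaches $y$ within $N_1$ plays and stays there.

Each arm thus settles within $O(N_1^2)$ further slots. In the end group 1 fills the first $N_1/(mq)=q^{q-2}$ rows of each period. These are the rows whose first digit is zero.

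*Group $j\ge2$.* Assume the earlier groups have settled. Divide time, from slot 3, into intervals of length $N_{j-1}$. The rows of one interval share their first $j-2$ digits. If one of these digits is zero, earlier arms fill the interval.

Otherwise, the markers and group $j-1$ fill the first $N_j$ slots, and no earlier group uses the rest. By (F3), all of group $j$ is available after those $N_j$ slots. It fills the next $N_j/(mq)$ rows, and repeats with period $N_j$ until the interval ends. These are exactly the remaining rows whose $j$-th digit is zero. So group $j$ settles within $N_1$ further slots. ∎

In the settled pattern, the idle slots are the non-marker slots of rows with no zero digit. Their density is
$$\frac qm\Big(1-\frac1q\Big)^{q-1}\ge\frac{q}{me}>\frac1e-\frac\delta2 .$$
The first $T$ slots contain at most $F\lceil T/H\rceil$ filler plays. By the claim, the pattern holds outside at most $(F\lceil T/H\rceil+1)(\tau+1)$ of these $T$ slots. Choose $H>2mF$ with $F(\tau+1)/H<\delta/2$. The upper density of plays is then strictly below $1-1/e+\delta$, which proves (b). ∎

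## B Proof of Hardness, Theorem 3.3

### B.1 Looping Programs

A *looping program* has one-bit registers $z_1,\dots,z_R$, initially 0, and a list of instructions of three kinds, where $i<j$:

- $\mathrm{CLEAR}(j)$: set $z_j\leftarrow0$.
- $\mathrm{SET}(i,j)$: set $z_j\leftarrow z_j\vee\neg z_i$.
- $\mathrm{KEEP}(i,j)$: set $z_j\leftarrow z_j\wedge z_i$, and then $z_i\leftarrow0$.

Some registers $i<R$ have a *modulus* $p_i$, written in unary. The program runs in passes $n=0,1,\dots$. Pass $n$ first sets to 1 every register whose modulus divides $n$, and then executes the list.

We require that each register shares instructions with at most two earlier registers. We also require that only SET is applied to $z_R$, so it never returns from 1 to 0.

**Lemma B.1.** *Deciding whether $z_R$ ever becomes 1 is PSPACE-hard.*

*Proof.* Given a Boolean formula $f_0(x_1,\dots,x_v)$, define
$$f_k(x_{k+1},\dots,x_v)=\exists x_k\,\neg f_{k-1}(x_k,\dots,x_v).$$
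For even $v$ we have $f_v=\exists x_v\forall x_{v-1}\cdots\forall x_1\,f_0$, and evaluating such formulas is PSPACE-complete [11].

The main registers are, in order,
$$c_1,\dots,c_v,\quad h,\quad x_1,\dots,x_v,\quad y_1,\dots,y_v,\quad z_R.$$
The modulus of $c_k$ is the $k$-th prime $\pi_k$. Abbreviate $e_0=1$, $e_k=c_1\wedge\dots\wedge c_k$, and $y_0=f_0(x_1,\dots,x_v)$. Each pass does the following.

1. For $k=1,\dots,v$: $\ y_k\leftarrow y_k\vee(e_{k-1}\wedge\neg y_{k-1})$.
2. $z_R\leftarrow z_R\vee(h\wedge e_v\wedge y_v)$; then $h\leftarrow h\vee1$.
3. For each $k$: $\ y_k\leftarrow y_k\wedge\neg e_k$; $\ x_k\leftarrow x_k\vee e_{k-1}$; $\ x_k\leftarrow x_k\wedge\neg e_k$.
4. Clear $c_1,\dots,c_v$.

*Implementation.* Each update in lines 1 to 3 has the form $z\leftarrow z\vee\psi$ or $z\leftarrow z\wedge\psi$, where $\psi$ depends only on earlier main registers. Take a circuit of NAND gates and constant-0 gates for $\neg\psi$ or $\psi$, respectively, whose output is a gate. Insert a fresh register for each gate, in topological order, just before $z$. A NAND gate is one CLEAR followed by two SETs, and a constant-0 gate is one CLEAR. A final SET or KEEP updates $z$. Each main register has at most two such updates, so the requirements hold.

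*Correctness.* In pass $n$, $e_k=1$ exactly when $\Pi_k:=\pi_1\cdots\pi_k$ divides $n$. Call the passes $a\Pi_k+1,\dots,(a+1)\Pi_k$ a *$k$-epoch*, for $a\ge0$. We claim that in the last pass of each $k$-epoch, after line 1,
$$y_k=f_k(x_{k+1},\dots,x_v).$$

This is trivial for $k=0$. For $k\ge1$, line 3 of the preceding pass leaves $x_k=y_k=0$. The registers $x_{k+1},\dots,x_v$ do not change before line 3 of the epoch's last pass. The epoch consists of $\pi_k\ge2$ epochs of level $k-1$. Line 1 sees $x_k=0$ during the first of them and $x_k=1$ during the others. At the end of each, by induction, it replaces $y_k$ by $y_k\vee\neg f_{k-1}$. This proves the claim.

The flag $h$ prevents any output in pass 0. Hence $z_R$ becomes 1 if and only if $f_v=1$. ∎

### B.2 Running a Program with Greedy

Let the program have $\ell$ instructions. Fix a positive rational $\delta\le\epsilon/10$ and take the switch of Theorem 3.2. Put $u=H+3$, and choose a constant $B$ with
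$$7u+2\le\delta B,\qquad B-7u\ge T_0.$$
*Block $b$* is the interval $[bB,(b+1)B)$. Positions within a block are *offsets*, and the offsets $[0,7u)$ form its *cell*.

**Steps:** Give each register $i$ a *stride* $s_i\in\{2R+1,2R+2,2R+3\}$, so that registers sharing an instruction have different strides. This can be done in index order, since each register must avoid at most two values. The three values are pairwise coprime. Let $Q$ be their product.

Register $i$ *attends step* $k\ge0$ if $k\equiv i\pmod{s_i}$. Attendance has the following properties.

- At most three registers attend a step.
- No register attends step 0, and only register $i$ attends step $i$, for $1\le i\le R$.
- Take one register, or two with different strides. Among any $Q$ consecutive steps, one is attended by exactly these registers. This follows from the Chinese remainder theorem, using residue 0 for each remaining stride.

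Let $L$ be the least multiple of $Q$ with $L\ge(\ell+2)Q$ and $L\ge2Q/\delta$. Step $k$ takes place in block
$$b(k)=L+k(L+1),\qquad\text{so that } b(k)\equiv k\pmod L.$$
Put $P=L(L+1)B$. *Pass $n$* is the interval $[nP,(n+1)P)$. It contains the steps $nL,\dots,nL+L-1$, and attendance is the same in every pass.

**Tiles:** Assign a *tile* to each $k\in\{0,\dots,L-1\}$ as follows.

- Steps $1,\dots,R$ get ENTRY.
- One step in $[Q,2Q)$ attended only by register $R$ gets OUTPUT.
- For $1\le r\le\ell$, one step in $[(r+1)Q,(r+2)Q)$ attended by exactly the operands of instruction $r$ gets that instruction's tile.
- All other steps get HOLD.

Every block $b$ carries the tile of $b\bmod L$. The tile specifies which offsets of the cell are *open*. The other offsets of the cell are *closed*.

| Tile | Open offsets |
|---|---|
| HOLD | $3u,\ 3u+1,\ 3u+2,\ 6u,\ 6u+1,\ 6u+2$ |
| ENTRY | $3u,\ 6u$ |
| OUTPUT | $3u$ |
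| CLEAR | $5u$ |
| SET | $3u,\ 6u,\ 6u+1$ |
| KEEP | $3u,\ 3u+1,\ 5u,\ 6u$ |

**Control Arms:** Let $Z=b(R)B+7u$. We create the following arms, again indexed in order of start slot.

- At each closed slot of blocks $0,\dots,L-1$ starts a *wall* of delay $LB$.
- Register $i$ is an arm of delay $s_i(L+1)B-2u$ that starts in block $b(i)$.
  - If it has a modulus, it starts at offset $6u$, and a *clock* of delay $p_iP$ starts at offset $3u$.
  - Otherwise it starts at offset $3u$, and a *shadow* of delay $P-3u$ starts at offset $6u$.
- At each slot before $Z$ that is neither closed nor one of these start slots starts a *filler* of delay $P$.

Since $b(0)=L$, all walls precede all registers, clocks and shadows. The registers appear in their program order. A clock precedes its register, and a shadow follows it.

A register *holds 0* if its last play had offset in $[3u,5u]$. It *holds 1* if that offset was in $[6u,7u]$.

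**Lemma B.2.** *Under Oracle Greedy on the control arms, the walls use exactly the closed slots. Fillers and clocks are played from their start slots with period equal to their delay. Each shadow is played once per pass, in its register's ENTRY cell. Each register is played once in each step it attends and nowhere else, and its value follows the program. Registers are played inside cells, except that register $R$ uses offset $7u$ of an OUTPUT step when it holds 1.*

*Proof.* We describe the schedule and then verify (F2). Play every arm first at its start slot. Play walls, fillers and clocks periodically, as stated. These plays do not collide, because $LB$ divides $P$. Modulo $P$, fillers lie before $Z$. The only attended steps there are the ENTRY steps, whose cells contain no fillers.

Play each register and shadow, once due, at the first slot not used by an earlier arm. A register played at offset $x$ is due at offset $x-2u$ of the next step it attends. So it is due in $[u,3u]$ if it holds 0, and in $[4u,5u]$ if it holds 1. Since $3u+2<4u$, the tiles act as follows.

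*HOLD.* Each value has three slots, so all values are preserved.

*CLEAR.* The register takes $5u$ and holds 0.

*SET and KEEP.* The registers $i<j$ take these offsets, which give the required new values.

| $(z_i,z_j)$ | SET | KEEP |
|---|---|---|
| $(0,0)$ | $(3u,\,6u)$ | $(3u,\,3u+1)$ |
| $(0,1)$ | $(3u,\,6u)$ | $(3u,\,5u)$ |
| $(1,0)$ | $(6u,\,3u)$ | $(5u,\,3u)$ |
| $(1,1)$ | $(6u,\,6u+1)$ | $(5u,\,6u)$ |

*OUTPUT.* Register $R$ takes $3u$ or $7u$, and keeps its value.

*ENTRY.* If the register has a modulus dividing the pass number, its clock takes $3u$, so it takes $6u$ and holds 1. Otherwise it keeps its value. A shadow is due at offset 0 or $3u$, and takes the open slot that its register leaves. The start slots give the correct values in pass 0.

The schedule is therefore feasible. After their first plays only registers and shadows wait, and they wait only in slots used by earlier arms. Finally, all start slots lie before $Z$, and each slot $t<Z$ is used by an arm whose start slot is at most $t$. So (F2) also holds while an arm awaits its first play. ∎

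### B.3 From the Output Bit to the Reward

After the control arms append, in this order:

- one *relay* of delay $B$;
- the switch $\mathcal S$;
- $\lceil6\delta P\rceil$ *reserve* arms of delay $P$.

Give every arm reward 1. The number of arms and all delays are polynomial in the size of the program. By (F1), Lemma B.2 still applies.

Call a block *late* if it is not among the first $2Q(L+1)$ blocks of its pass. At most a $\delta$ fraction of the blocks in a pass are not late, and the OUTPUT step precedes the late blocks.

**The Relay:** Count blocks from the start of pass $n$. Walls and fillers fill block $b(R)-1$. Walls, register $R$ and its shadow fill the cell of block $b(R)$. By (F3) the relay is then available, so it plays at offset $7u$ of block $b(R)$.

From there to the end of the pass, the only possible control play outside a cell is that of register $R$ in the OUTPUT step. If $z_R=0$ at that step, the relay uses offset $7u$ in every late block. If $z_R=1$, it is pushed by one slot and uses offset $7u+1$ in every late block.

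**The Switch:** In every block, the $H$ offsets $6u+3,\dots,7u-1$ are closed. So all switch arms are available at offset $7u$. In a late block there are two cases.

- If $z_R=0$, the switch starts at offset $7u+1$ and runs undisturbed. By Theorem 3.2(a), it uses at least $(1-2\delta)B$ slots.
- If $z_R=1$, the switch starts at offset $7u$ and its second slot is withheld. By Theorem 3.2(b), the non-reserve arms together use at most $(1-1/e+2\delta)B$ slots.

**Case 1: $z_R$ is always 0.** The non-reserve arms leave at most $3\delta P$ slots of each pass unused. Suppose slot $t$ were idle. Then every reserve arm was played in $(t-P,t)$, so the other arms left more than $6\delta P$ slots of $(t-P,t]$ unused. This interval meets at most two passes, a contradiction. Hence Oracle Greedy never idles.

**Case 2: $z_R$ becomes 1.** It then stays 1. The reserve arms have density at most $7\delta$. Adding the late blocks, the other blocks and the reserve gives
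$$g\le(1-1/e+2\delta)+\delta+7\delta\le1-1/e+\epsilon.$$

In both cases $\mathrm{opt}=1$. To see this, run greedy on the switch and the reserve alone. By Theorem 3.2(a), the switch leaves at most $\delta P+1\le3\delta P$ slots of each pass unused, so the argument of Case 1 applies. The theorem now follows from Lemma B.1. ∎

## C Proof of the Worst Case for UCB Greedy, Theorem 4.2

**The Guarantee:** We use the standard argument of [12]. Fix $i<j$ and put $\Delta_{ij}=\mu_i-\mu_j$. Suppose arm $j$ is preferred to an available arm $i$ in a slot $t\in[K,T)$ with $n_j>32\ln T/\Delta_{ij}^2$. Then one of the two empirical means differs from its expectation by more than its bonus. By Hoeffding's inequality and a union bound over counts, this has probability at most $4(t+1)^{-15}$.

UCB Greedy never idles when an arm is available, so
$$\mathbb E[M_i]\le K+\sum_{j>i}\Big(\frac{32\ln T}{\Delta_{ij}^2}+1\Big).$$
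Proposition 3.1 now gives the first part.

**The Instance:** Assume $\epsilon<1$, put $\delta=\epsilon/3$, and take the switch of Theorem 3.2. Let $\rho<1$ be the sum of its reciprocal delays. Put $W=H+3$ and $\kappa=\lceil1/\delta\rceil\ge2$, and let $G$ be sufficiently large. The arms are, in order:

- $W$ walls of delay $G$;
- four arms $a,b,c,d$ with delays $\kappa G,\ G,\ \kappa G-1,\ G-3$;
- the switch.

Give them any separated rewards in $[1-\delta,1]$. *Frame $n$* is the interval $[nG,(n+1)G)$, and it is *special* if $\kappa$ divides $n$.

**Counts of the Switch Arms:** UCB Greedy plays every switch arm in every frame. In frame 0 this holds because $G\ge K$. If a switch arm were missed in a later frame, it would be available throughout the last $G-H$ slots, so none of them would be idle. But a frame contains at most $2(W+4)+\rho G+|\mathcal S|$ plays, which is less than $G-H$ for large $G$. Hence every switch arm has count at least $n$ throughout frame $n$.

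**The First $W+4$ Arms:** We claim that under both policies the walls use offsets $0,\dots,W-1$ of every frame. We also claim that $a,b,c,d$ use offsets $W,\dots,W+3$ as follows, where a dot marks a slot left to the switch.

| Policy | Special frame | Other frame |
|---|---|---|
| Oracle Greedy, and UCB Greedy before frame $\kappa$ | $a\ b\ c\ d$ | $d\ b\ \cdot\ \cdot$ |
| UCB Greedy from frame $\kappa$ on | $a\ c\ b\ d$ | $d\ \cdot\ b\ \cdot$ |

Frame 0 is immediate, and we proceed by induction. The walls, $a$ and $b$ are due at the offset of their previous play. Arm $c$ is due one offset before its previous play, in the next special frame. Arm $d$ is due at offset $W-3$ or $W$ of every frame.

From these due slots, each listed play is of the available arm of smallest index, with one exception: $c$ at offset $W+1$ of frame $\kappa$ in the second row. This proves the claim for Oracle Greedy.

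For UCB Greedy, at the exceptional slot $c$ has count 1 and every competitor has count at least $\kappa$, so (U2) selects $c$. At any other listed slot of frame $n\ge1$, the listed arm has count at most $n$. Its possible competitors are:

- arm $d$, with count $n$;
- switch arms, with counts at least $n$;
- arm $c$, if the listed arm is $a$, and then the two counts are equal.

So (U1) selects the listed arm, and the claim holds.

**The Rewards:** Under UCB Greedy every count grows linearly, so every bonus tends to 0. The rewards are separated, so from some slot on it ranks all arms correctly.

Consider a later frame that is not special. By (F3), the walls make all switch arms available. Under Oracle Greedy, the switch starts at offset $W+2$ and runs undisturbed. Under UCB Greedy, it starts at offset $W+1$, and arm $b$ takes its second slot.

Take $G$ large enough that $W+4\le\delta G$ and $G-W-1\ge T_0$. Special frames have density at most $\delta$, and all rewards lie in $[1-\delta,1]$. Theorem 3.2(a) gives $g\ge(1-\delta)^3\ge1-\epsilon$. Theorem 3.2(b) bounds the long-run reward of UCB Greedy by
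$$\delta+\delta+(1-1/e+\delta)=1-1/e+\epsilon.\qquad\blacksquare$$
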